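# A SHORT PROOF OF A CORRECTED HALPERN ITERATION THEOREM FOR YOSIDA INCLUSION, MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass and Mebawondu stated a strong convergence theorem for a Halpern iteration that combines a proximal step, a Yosida step and finitely many quasi-pseudocontractive mappings. We show that the theorem is false as stated, so it cannot be proved at full strength. We prove a corrected theorem for the same algorithm under three changes. The Yosida step is assumed quasi-nonexpansive and demiclosed, solutions are sought in the constraint set, and summability of the step sizes is replaced by the requirement that the anchor weight be of smaller order than two relaxation weights. Examples show that none of these changes can be omitted. The proof uses one inequality and one weakly convergent subsequence, with no preliminary boundedness step and no division into cases.

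*Key words and phrases.* Halpern iteration; Yosida inclusion; quasi-pseudocontractive mapping; minimization problem; counterexample.

*Mathematics Subject Classification:* 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $F(T)$ is the fixed point set of a mapping $T$, and $P_Su$ is the point of a set $S$ nearest to $u$.

**Definition 1.1.** A mapping $T:H\to H$ is called

(i) *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$;

(ii) *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$, $p\in F(T)$;

(iii) *quasi-pseudocontractive* [5] if $F(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\|x-Tx\|^2$, or equivalently $\langle x-Tx,x-p\rangle\ge0$, for all $x\in H$, $p\in F(T)$;

(iv) *$\nu$-inverse strongly monotone*, where $\nu>0$, if $\langle Tx-Ty,x-y\rangle\ge\nu\|Tx-Ty\|^2$ for all $x,y$;

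(v) *demiclosed at $0$* if $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$ imply $Tq=q$.

Let $B$ be maximal monotone, $g:H\to H$ and $\mu>0$. Write $R_\mu^B=(I+\mu B)^{-1}$ and $T_\mu^B=(I-R_\mu^B)/\mu$. Rahaman et al. [11] studied the inclusion
$$0\in g(x)+B(x)-T_\mu^B(x).\tag{1.1}$$
By the definition of the resolvent, its solution set $\Omega$ is the fixed point set of
$$V_\mu=R_\mu^B\big[I+\mu(T_\mu^B-g)\big].\tag{1.2}$$

In 2022, Abass and Mebawondu [1] proposed an iteration of Halpern type [7] for solving (1.1) together with a minimization problem and a fixed point problem. We record their setting.

**(A)** The set $C\subseteq H$ is nonempty, closed and convex, and $f:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. The mappings $T_1,\dots,T_N:H\to H$ are $L$-Lipschitzian ($L\ge1$), quasi-pseudocontractive and demiclosed at $0$. The weights $a_i>0$ sum to $1$, and $\lambda_n\ge\lambda>0$. Finally, $\alpha_n,\beta_n,\delta_n,t_n,\rho_n\in(0,1)$ and $\beta_n+\delta_n+t_n=1$.

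Put $K_{i,n}=(1-\xi_n)I+\xi_nT_i((1-\eta_n)I+\eta_nT_i)$. Given $V:H\to H$ and $u,x_1\in H$, the algorithm is
$$\begin{cases}
w_n=\operatorname{Prox}_{\lambda_nf}x_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)Vw_n,\\
v_n=y_n-\rho_n\sum_{i=1}^Na_i(y_n-K_{i,n}y_n),\qquad z_n=P_Cv_n,\\
x_{n+1}=\beta_nu+\delta_nx_n+t_nz_n.
\end{cases}\tag{1.3}$$
The control conditions of [1] are:

(C1) $\beta_n\to0$ and $\sum\beta_n=\infty$;

(C2) $0<b<\xi_n<\eta_n<c<1/(1+\sqrt{1+L^2})$;

(C3) $\sum\rho_n<\infty$;

(C4) $0<\liminf t_n\le\limsup t_n<1$.

**Claim 1.2** ([1, Theorem 3.1]). *Assume (A) and (C1)–(C4). Let $g$ be inverse strongly monotone, $B$ maximal monotone with nonempty values, and $V=V_\mu$. If $\Gamma:=\bigcap_iF(T_i)\cap\operatorname{argmin}f\cap\Omega\neq\emptyset$, then $x_n\to P_\Gamma u$.*

This claim fails already on the real line.

**Example 1.3.** Take $H=C=\mathbb R$, $f=0$, $B=g=0$, $N=2$, $T_1=T_2=0$, $u=x_1=1$ and
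$$L=\mu=\lambda_n=1,\quad a_i=\alpha_n=t_n=\tfrac12,\quad \xi_n=\tfrac14,\quad\eta_n=\tfrac13,\quad\beta_n=\tfrac1{n+2},\quad\delta_n=\tfrac12-\beta_n .$$
Then $V_\mu=I$, $\Gamma=\{0\}$ and
$$x_{n+1}=\beta_n+(1-\beta_n-\rho_n/8)x_n .$$
Whenever $0<\rho_n\le\beta_n$, induction gives $x_n\ge8/9$ for all $n$. For $\rho_n=\beta_n^2$, every hypothesis of Claim 1.2 holds, but $x_n\not\to0$.

The proof in [1] breaks down after its formula (3.16). When $\rho_n\to0$, that formula gives no control of $y_n-T_iy_n$. Three further obstructions appear in Example 3.4. In particular, $V_\mu$ need not be nonexpansive, contrary to [1, Remark 1.7]. A counterexample to a different modified Halpern theorem was given by Wang [13].

Strong convergence of such schemes is usually proved by establishing boundedness and then combining Xu's lemma [14] with Maingé's two-case argument [10], as in [1]. The shortest general proof known to us, and the closest to ours, is that of Khatibzadeh and Mohebbi [9, Theorem 2.3] for strongly quasi-nonexpansive sequences. They prove boundedness, expand the squared distance of a convex combination, and invoke a lemma of Saejung and Yotkaew [12] that packages the case analysis. The recent finite-dimensional treatment of Barros et al. [2] also goes through a separate lemma on nonmonotone sequences.

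We use the same expansion as [9], but place the residuals, divided by $\beta_n$, inside the coefficient of $\beta_n$. We recall this device from the literature on Halpern-type methods for split feasibility problems and claim no priority for it. In combination with the expansion, it makes the iterates automatically bounded, and the residuals small, at the indices where that coefficient is positive. No other indices need examination, so both the boundedness step and the case analysis disappear. The argument also permits $\rho_n\to0$, in which case the demiclosedness hypothesis of [9] can fail.

## 2. Preliminaries

We use the following textbook facts [3]. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, and lower semicontinuous convex functions are weakly lower semicontinuous. The mapping $\operatorname{Prox}_{\lambda f}$ is nonexpansive, and $w=\operatorname{Prox}_{\lambda f}x$ satisfies $(x-w)/\lambda\in\partial f(w)$. For weights $\gamma_j\ge0$ with sum $1$,
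$$\Big\|\sum_j\gamma_jh_j\Big\|^2=\sum_j\gamma_j\|h_j\|^2-\sum_{j<k}\gamma_j\gamma_k\|h_j-h_k\|^2.\tag{2.1}$$

The next three lemmas are known in substance, and we include their proofs. The second is Ishikawa's estimate [8], used for quasi-pseudocontractive mappings in [5]. The third is Browder's demiclosedness principle [4].

**Lemma 2.1.** *Let $f$ be as in (A), $w=\operatorname{Prox}_{\lambda f}x$ and $f(p)<\infty$. Then*
$$\|w-p\|^2\le\|x-p\|^2-\|x-w\|^2-2\lambda(f(w)-f(p)).$$
*In particular, $\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2$ for $p\in C$.*

*Proof.* The subgradient inequality gives
$$2\lambda(f(w)-f(p))\le2\langle x-w,w-p\rangle=\|x-p\|^2-\|x-w\|^2-\|w-p\|^2.$$
For the last assertion, let $f$ be the indicator function of $C$. ∎

**Lemma 2.2.** *Let $T$ be $L$-Lipschitzian and quasi-pseudocontractive, and let $\xi,\eta$ satisfy the bounds in (C2). Put $K=(1-\xi)I+\xi T((1-\eta)I+\eta T)$ and $\kappa=b^2(1-2c-L^2c^2)>0$. For $y\in H$, $p\in F(T)$ and $0<\rho<1$,*
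$$\|y-Ky\|\le\|y-Ty\|,\qquad\|y-\rho(y-Ky)-p\|^2\le\|y-p\|^2-\kappa\rho\|y-Ty\|^2.$$

*Proof.* Put $e=y-Ty$ and $d=y-T(y-\eta e)$. Then $y-Ky=\xi d$ and $\|d-e\|\le L\eta\|e\|$. The first inequality follows because $\xi<1/2$ and $L\eta<1$.

Definition 1.1(iii), applied at $y$ and at $y-\eta e$, gives $\langle e,y-p\rangle\ge0$ and $\langle d-\eta e,\,y-p-\eta e\rangle\ge0$. Therefore
$$\begin{aligned}
2\langle d,y-p\rangle&\ge2\eta\langle d,e\rangle-2\eta^2\|e\|^2\\
&=\eta\big(\|d\|^2+(1-2\eta)\|e\|^2-\|d-e\|^2\big)\\
&\ge\eta\|d\|^2+\eta(1-2\eta-L^2\eta^2)\|e\|^2.
\end{aligned}$$
Expanding the square now yields
$$\|y-\rho\xi d-p\|^2\le\|y-p\|^2-\rho\xi(\eta-\rho\xi)\|d\|^2-\kappa\rho\|e\|^2,$$
and $\rho\xi<\eta$. ∎

**Lemma 2.3.** *Every nonexpansive $V:H\to H$ is demiclosed at $0$.*

*Proof.* Let $w_n\rightharpoonup q$ and $w_n-Vw_n\to0$. Then $\|w_n-Vq\|\le\|w_n-q\|+o(1)$, whereas $\|w_n-Vq\|^2-\|w_n-q\|^2\to\|q-Vq\|^2$. Hence $Vq=q$. ∎

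## 3. Main Result

**Theorem 3.1.** *Assume (A), (C1), (C2), (C4) and, in place of (C3),*
$$\frac{\beta_n}{\rho_n}\to0,\qquad\frac{\beta_n}{1-\alpha_n}\to0.\tag{C3$'$}$$
*Let $V:H\to H$ be quasi-nonexpansive and demiclosed at $0$, and suppose that*
$$S:=C\cap\bigcap_{i=1}^NF(T_i)\cap\operatorname{argmin}f\cap F(V)\ne\emptyset .$$
*Then $S$ has a unique point $P_Su$ nearest to $u$, and the sequence (1.3) converges strongly to it.*

*Proof.* The set $S$ is weakly sequentially closed, so it has a point $p$ nearest to $u$. We prove $x_n\to p$, which also shows that $p$ is unique. Put $s_n=\|x_n-p\|^2$.

Lemmas 2.1 and 2.2 and identity (2.1) give one estimate for each operation in (1.3):
$$\begin{aligned}
\|w_n-p\|^2&\le s_n-\|x_n-w_n\|^2-2\lambda(f(w_n)-f(p)),\\
\|y_n-p\|^2&\le\alpha_ns_n+(1-\alpha_n)\|w_n-p\|^2-\alpha_n(1-\alpha_n)\|x_n-Vw_n\|^2,\\
\|v_n-p\|^2&\le\|y_n-p\|^2-\kappa\rho_n\textstyle\sum_ia_i\|y_n-T_iy_n\|^2,\\
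\|z_n-p\|^2&\le\|v_n-p\|^2-\|v_n-z_n\|^2.
\end{aligned}$$
Thus $\|z_n-p\|^2\le s_n-r_n$, where $r_n$ is the following sum of nonnegative terms:
$$\begin{aligned}
r_n={}&(1-\alpha_n)\big[\|x_n-w_n\|^2+2\lambda(f(w_n)-f(p))+\alpha_n\|x_n-Vw_n\|^2\big]\\
&+\kappa\rho_n\textstyle\sum_ia_i\|y_n-T_iy_n\|^2+\|v_n-z_n\|^2 .
\end{aligned}$$
Applying (2.1) to $x_{n+1}-p$, we obtain
$$s_{n+1}\le(1-\beta_n)s_n+\beta_n\theta_n,\tag{3.1}$$
where
$$\theta_n=\|u-p\|^2-\delta_n\|u-x_n\|^2-t_n\|u-z_n\|^2-\frac{t_n}{\beta_n}\big(r_n+\delta_n\|x_n-z_n\|^2\big).$$

Fix $\varepsilon>0$ and suppose that $\theta_n>\varepsilon$ for all $n$ in an infinite set $J$. In this paragraph and the next, all limits are taken along $J$. Each term subtracted in $\theta_n$ is then at most $\|u-p\|^2$. By (C1) and (C4), $\delta_n$ and $t_n$ are bounded away from $0$. Hence $(x_n)_{n\in J}$ is bounded and $r_n+\|x_n-z_n\|^2=O(\beta_n)$. After shrinking $J$, we may assume $x_n\rightharpoonup q$. By (C3′),
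$$x_n-z_n,\quad v_n-z_n,\quad x_n-w_n,\quad y_n-T_iy_n,\quad \alpha_n(x_n-Vw_n),\quad f(w_n)-f(p)$$
all tend to zero. Lemma 2.2 gives $v_n-y_n\to0$. Consequently $x_n-y_n\to0$, and
$$w_n-Vw_n=(w_n-x_n)+\alpha_n(x_n-Vw_n)+(x_n-y_n)\to0.$$

Since $w_n$, $y_n$ and $z_n$ all converge weakly to $q$, demiclosedness gives $q\in F(V)\cap\bigcap_iF(T_i)$. Moreover, $q\in C$ and $f(q)\le\lim f(w_n)=f(p)$. Thus $q\in S$. Using $\delta_n+t_n\to1$ and $x_n-z_n\to0$, we reach the contradiction
$$\varepsilon\le\|u-p\|^2-\liminf\|u-x_n\|^2\le\|u-p\|^2-\|u-q\|^2\le0.$$

Therefore $\theta_n\le\varepsilon$ for all $n$ from some index $m$ on. For these $n$, (3.1) gives $s_{n+1}-\varepsilon\le(1-\beta_n)(s_n-\varepsilon)$, so
$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^n(1-\beta_k).$$
The product tends to $0$ by (C1). Since $\varepsilon$ was arbitrary, $s_n\to0$. ∎

The corrected form of Claim 1.2 follows.

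**Corollary 3.2.** *In Claim 1.2, replace (C3) by (C3′), and assume in addition that $\Gamma\subseteq C$ and that $V_\mu$ is nonexpansive. Then $x_n\to P_\Gamma u$.*

*Proof.* Apply Theorem 3.1 and Lemma 2.3, noting that $F(V_\mu)=\Omega$ and $S=\Gamma$. ∎

Under (C1), condition (C3′) holds whenever $\liminf\rho_n>0$ and $\limsup\alpha_n<1$. The mapping $V_\mu$ is nonexpansive, for instance, in either of the following cases.

- The mapping $g-T_\mu^B$ is $(\mu/2)$-inverse strongly monotone. Then both factors in (1.2) are nonexpansive.
- The mapping $g$ is $\nu$-inverse strongly monotone, $\mu\le2\nu$, and $B$ is strongly monotone with constant $1/\mu$. Then $R_\mu^B$ is $\frac12$-Lipschitzian, and the second factor $(I-\mu g)+(I-R_\mu^B)$ is $2$-Lipschitzian.

We next identify the limit when the original condition (C3) is kept. A similar loss of a summably weighted mapping is described by Cianciaruso et al. [6, Theorem 3.1].

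**Corollary 3.3.** *Assume (A), (C1)–(C4) and $\beta_n/(1-\alpha_n)\to0$. Let $V$ be nonexpansive and $D:=C\cap\operatorname{argmin}f\cap F(V)\ne\emptyset$. Then $x_n\to P_Du$. In particular, if $V=V_\mu$ and $\emptyset\neq\Gamma\subseteq C$, then the conclusion of Claim 1.2 holds if and only if $P_Du\in\bigcap_iF(T_i)$.*

*Proof.* Let $x_n',y_n'$ be generated from the same $x_1$ with every $T_i$ replaced by $I$. These sequences do not depend on $\rho_n$, so Theorem 3.1 with $\rho_n=1/2$ gives $x_n'\to P_Du$.

Put $e_n=\|x_n-x_n'\|$. The mapping $\alpha_nI+(1-\alpha_n)V\operatorname{Prox}_{\lambda_nf}$ is nonexpansive and fixes $P_Du$. Hence $(y_n')$ is bounded and $\|y_n-y_n'\|\le e_n$. By Lemma 2.2 and the Lipschitz continuity of the $T_i$, there is a constant $M$ with $\|v_n-y_n\|\le M\rho_n(1+e_n)$. Therefore
$$e_{n+1}\le(1-\beta_n)e_n+M\rho_n(1+e_n).$$
In particular, $1+e_{n+1}\le(1+M\rho_n)(1+e_n)$, so $E:=\sup_n(1+e_n)$ is finite by (C3). For $n\ge m$,
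$$e_{n+1}\le e_m\prod_{k=m}^n(1-\beta_k)+ME\sum_{k\ge m}\rho_k.$$
Letting $n\to\infty$ and then $m\to\infty$ gives $e_n\to0$. The last assertion follows from $\Gamma\subseteq D$. ∎

Example 1.3 with $\rho_n=\beta_n$ shows that $\beta_n/\rho_n\to0$ cannot be weakened to boundedness of this ratio. The other hypotheses added in Corollary 3.2 cannot be omitted either.

**Example 3.4.** Start from the data of Example 1.3, but take $T_1=T_2=I$, so that $\rho_n$ has no effect. With $\rho_n=\beta_n^2$, each case below satisfies all hypotheses of Claim 1.2. With $\rho_n=1/2$, each violates just one hypothesis of Corollary 3.2.

(a) *The condition on $\alpha_n$.* Take $g=I$ and $\alpha_n=1-\beta_n$. Then $V_\mu=0$, $\Gamma=\{0\}$ and $x_{n+1}=\beta_n+(1-\frac32\beta_n)x_n$. By induction, $x_n\ge2/3$ for all $n$.

(b) *The condition on $C$.* Take $C=[1,\infty)$ and $u=0$. Then $\Gamma=\mathbb R$ and $P_\Gamma u=0$. However, $x_{n+1}=\delta_nx_n+\frac12P_Cx_n\ge\frac12$ for all $n$.

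(c) *The condition on $V_\mu$.* Take $H=C=\mathbb C$, regarded as a real Hilbert space, and $u=0$. For any $\mu>0$, let $Bz=\mathrm iz/(2\mu)$. This operator is linear and skew, hence maximal monotone. We have
$$R_\mu^B=\frac{4-2\mathrm i}5,\qquad V_\mu=R_\mu^B(2-R_\mu^B)=\frac{28-4\mathrm i}{25}.$$
Thus $\Gamma=\{0\}$ and
$$x_{n+1}=\Big(1-\beta_n+\frac{3-4\mathrm i}{100}\Big)x_n.$$
The multiplier is never zero, and its real part tends to $1.03$. Hence $|x_n|\to\infty$.

**Remark 3.5.** Under the hypotheses of Claim 1.2, even $P_\Gamma u$ may be undefined. For $H=\mathbb R$, $B=\partial|\cdot|$, $g=0$ and $\mu=1$, one finds $\Omega=\{0\}\cup\{x:|x|\ge1\}$. With $f=0$ and $T_i=I$, the point $u=1/2$ has two nearest points in $\Gamma$.

**Conclusion.** Theorem 3.1 of [1] fails for four independent reasons, involving $\rho_n$, $\alpha_n$, $C$ and $V_\mu$. With the corrections in Corollary 3.2, its conclusion holds for the unchanged algorithm in any real Hilbert space, without compactness assumptions, and follows from inequality (3.1).

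## 4. Application to Variational Inequality Problem

Let
$$VI(C,g)=\{x\in C:\langle g(x),y-x\rangle\ge0\text{ for all }y\in C\}.$$
If $B$ is the normal cone operator of $C$, then $T_\mu^B=(I-P_C)/\mu$ vanishes on $C$, so $\Omega=VI(C,g)$. In this case $V_\mu=P_C(2I-P_C-\mu g)$, which agrees with $P_C(I-\mu g)$ on $C$ but may differ from it elsewhere. Theorem 3.1 allows us to use the latter mapping directly.

**Theorem 4.1.** *Assume (A), (C1), (C2), (C3′) and (C4). Let $g:H\to H$ be $\nu$-inverse strongly monotone and $0<\mu\le2\nu$. Suppose that $S=\bigcap_iF(T_i)\cap\operatorname{argmin}f\cap VI(C,g)\neq\emptyset$. Then (1.3) with $V=P_C(I-\mu g)$ converges strongly to $P_Su$.*

*Proof.* For all $x,y\in H$,
$$\|(I-\mu g)x-(I-\mu g)y\|^2\le\|x-y\|^2-\mu(2\nu-\mu)\|g(x)-g(y)\|^2.$$
Hence $V$ is nonexpansive. Since $F(V)=VI(C,g)\subseteq C$, Lemma 2.3 and Theorem 3.1 apply. ∎

## References

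[1] H. A. Abass and A. A. Mebawondu, Halpern iteration process for approximating solutions of monotone Yosida variational inclusion, minimization and fixed point problems, *Adv. Stud. Contemp. Math.* **32** (2022), 17–29.

[2] P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, *Bull. Amer. Math. Soc.* **74** (1968), 660–665.

[5] S. S. Chang, L. Wang and L. J. Qin, Split equality fixed point problem for quasi-pseudo-contractive mappings with applications, *Fixed Point Theory Appl.* (2015), Article 208.

[6] F. Cianciaruso, G. Marino, A. Rugiano and B. Scardamaglia, On strong convergence of Halpern's method using averaged type mappings, arXiv:1405.0856 (2014).

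[7] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[8] S. Ishikawa, Fixed points by a new iteration method, *Proc. Amer. Math. Soc.* **44** (1974), 147–150.

[9] H. Khatibzadeh and V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979 (2016).

[10] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* **16** (2008), 899–912.

[11] M. Rahaman, M. Ishtyak, R. Ahmad and I. Ali, The Yosida approximation iterative technique for split monotone Yosida variational inclusions, *Numer. Algorithms*, doi:10.1007/s11075-018-0607-y.

[12] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* **75** (2012), 742–750.

[13] S. Wang, A note on strong convergence of a modified Halpern's iteration for nonexpansive mappings, *Fixed Point Theory Appl.* (2010), Article 805326.

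[14] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* (2) **66** (2002), 240–256.
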